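# Locally Fair PageRank: Top-Rank Limit Law and Minority Underrepresentation in Directed Preferential Attachment Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally Fair PageRank (LFPR) gives a minority exactly its population share $\phi$ of the total score. We determine the share of the top positions that the minority receives, in directed preferential attachment networks with two groups, homophily and fixed out-degree $m$. The analysis covers ordinary PageRank and every *local rule*: link weights are positive and depend only on the groups of the sender and its targets, and leftover mass is spread within groups uniformly or by in-degree. For each such rule, the minority fraction of the top $k$ among $n$ nodes converges to one constant whenever $k\to\infty$ and $k/n\to0$. If $\phi<1/(m+1)$, this constant is below $\phi$ for both Neighborhood and Uniform LFPR, at every level of homophily, including none. As $\phi\to0$ it is $O(\phi^2)$, whereas ordinary PageRank keeps a share of order at least $\phi$. A locally fair local rule can reach parity only if majority nodes pass, on average, at most $m\phi/(1-\phi)$ of their mass along links to majority nodes. Without homophily, this bound is asymptotically sharp as $\phi\to0$. For every $\phi<1/2$, the LFPR share also vanishes as homophily becomes extreme, while that of PageRank does not. Finally, scores in these networks grow superlinearly with in-degree, and any fixed number of refinements of the mean-field estimate recovers a vanishing fraction of the score of almost every top node.

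## I. Introduction

Link-based rankings decide which pages, papers and people are seen. Homophily and preferential attachment can keep a minority out of the highest positions [4]–[6], and this is a main reason for building fairness into ranking algorithms.

Locally Fair PageRank [3] modifies PageRank [2] so that every node hands a fraction $\phi$ of its mass to the protected group. That group then holds exactly $\phi$ of the total score. Kumar, Dixit and Saxena [1] study how this total is divided among individuals under the Neighborhood and Uniform variants, LFPR$_N$ and LFPR$_U$. Assuming uncorrelated degrees, they derive mean-field formulas that are affine in the in-degree $d$, predict relative fluctuations of order $d^{-1/2}$, and add a One-Step Refinement (ORF).

Such predictions matter most at the top of the ranking, which is the part that users see. However, neither the guarantee on total mass nor the mean-field calculation establishes who occupies those positions.

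We answer this question for directed preferential attachment with homophily and out-degree $m$, with $\phi$ equal to the minority's population share. Local fairness can work against the group it protects. A locally fair node gives a minority neighbor at most $\phi$ of its mass, where PageRank gives $1/m$. A small minority therefore receives most of its quota as a thin layer spread over all its members, and this layer lifts nobody to the top.

Within this model, our contributions are the following.

- **Top-rank limit law (Theorem 1).** For every local rule, we determine the limiting minority fraction of the top $k$ nodes, at every scale $1\ll k\ll n$.
- **Underrepresentation and impossibility (Theorem 2).** Both LFPR variants give less than $\phi$ of the top positions whenever $\phi<1/(m+1)$. For small $\phi$, every locally fair local rule does so unless it largely ignores the links. A new rule attains the bound asymptotically when there is no homophily.
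- **Comparison with PageRank (Theorem 3).** The minority's top share under LFPR, divided by its share under ordinary PageRank, tends to zero as $\phi\to0$. For each $\phi<1/2$, the same happens as homophily becomes extreme.
- **Limits of the mean-field approach (Theorems 4 and 5).** High scores are a superlinear power of the in-degree times a nondegenerate random factor. No fixed number of refinement steps recovers the scores of almost all top nodes.

## II. Related Work

Tsioutsiouliklis et al. [3] introduced LFPR and proved that local fairness is equivalent to fairness of all personalized PageRank vectors. FairRARI [12] instead projects PageRank iterates onto a set of fair vectors. The approximation in [1] follows the degree-class method of Fortunato et al. [13]. For ordinary and generalized PageRank on uncorrelated directed graphs, a rigorous theory is given in [14].

Avin et al. [4] proved a glass ceiling for degrees under biased preferential attachment. Karimi et al. [5], Espín-Noboa et al. [6] and Stoica et al. [7] examined minority rankings through simulation, data and mean-field analysis. Borgs et al. [8] study power laws and unfairness of ordinary PageRank in undirected multi-type preferential attachment.

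Two works are closest to ours. Banerjee and Olvera-Cravioto [9] showed that, in directed preferential attachment with one group, PageRank has a heavier tail than in-degree. They also found the growth rate of the oldest node's score. Antunes et al. [10] derived multi-type branching limits and showed that the groups share one PageRank tail exponent.

Our limiting tree and its martingale follow [9], [10]. Lemma 1 is essentially known [4], [10], [11], and Lemma 3 uses moment arguments familiar from Pólya urns. We add exact asymptotic counts at all intermediate rank scales of the finite network, and a comparison of the two groups that applies to all locally fair local rules. Table I summarizes these differences.

**Table I. Related analyses.** PA stands for preferential attachment.

| Work | Network | Ranking | Main object |
|---|---|---|---|
| [4] | Undirected PA | Degree | Glass ceiling |
| [8] | Undirected PA | PageRank | Power laws by group |
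| [9], [10] | Directed PA | PageRank | Tail exponents |
| [1] | Uncorrelated | LFPR$_N$, LFPR$_U$ | Mean-field scores |
| This paper | Directed PA | All local rules | Top-$k$ composition |

## III. Preliminaries

### A. The PageRank Algorithm

Fix a teleportation probability $\gamma\in(0,1)$ and put $\alpha=1-\gamma$. For a stochastic matrix $P$ and a teleportation vector $\mu$, the PageRank vector solves $p^T=\gamma\mu^T+\alpha p^TP$. We use the scaled scores $X=np$, whose average is one.

In ordinary PageRank, $\mu$ is uniform, each node divides its row equally among its links, and dangling nodes jump uniformly.

### B. Locally Fair PageRank Algorithms

Each node $v$ has a color $g(v)\in\{R,B\}$, where Red is the minority. Put $r_R=\phi$ and $r_B=1-\phi$. The matrix $P$ is *locally fair* if each row gives mass $r_b$ to each group $b$. The fair teleportation vector is $\mu(v)=r_b/|b|$ for $v\in b$.

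Let $\mathrm{out}_b(u)$ count the links from $u$ to group $b$.

- LFPR$_N$ gives each link from $u$ to group $b$ the weight $r_b/\mathrm{out}_b(u)$.
- LFPR$_U$ gives every link from $u$ the weight $\min_b r_b/\mathrm{out}_b(u)$.

In both cases, the unused part of the quota $r_b$, called the residual, is spread uniformly over group $b$.

### C. The Cap on Minority Links

Local fairness caps the weight of each link to a Red node at $\phi$. The effect of this cap can be bounded on any network.

**Proposition 1.** *Consider any directed network with $|R|\ge1$, $|B|\ge2$ and $\phi=|R|/n$. Suppose the in-neighbors of $v$ have out-degree at most $\Delta$.*

*(a) If $v$ is Red, then $X_U(v)\le1+(\Delta\phi/\gamma)X_{\rm PR}(v)$.*

*(b) If $v$ is Blue, its LFPR$_N$ score after it is recolored Red, with $\phi$ unchanged, satisfies*
$$X_N'(v)\le1+\frac{\phi}{\gamma}\Big(2+\frac{\Delta X_N(v)}{1-\phi}\Big).$$

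*Proof.* Let $I$ be the set of in-neighbors of $v$. Teleportation and residuals bring at most $r_b$ to group $b$. Hence, whenever $v$ is Red,
$$X(v)\le1+\alpha\phi\sum_{u\in I}X(u).$$

(a) The link weights of LFPR$_U$ are at most those of PageRank. The inflow to a node other than through links is at most $1$ under LFPR$_U$ and at least $\gamma$ under PageRank. Expanding over paths gives $X_U\le X_{\rm PR}/\gamma$. Now use $X_{\rm PR}(v)\ge(\alpha/\Delta)\sum_{u\in I}X_{\rm PR}(u)$.

(b) Start a walk from $\mu$ and stop it with probability $\gamma$ before each step. Then $p(I)$ is $\gamma$ times its expected number of visits to $I$. If $\pi$ is the probability of at least one visit, then $\gamma\pi\le p(I)\le\pi$.

Recoloring changes $\mu$, and each row outside $I$, by at most $\phi/(|R|+1)+(1-\phi)/|B|\le2/n$ in total variation. Coupling the two walks gives $\pi'\le\pi+2/(\gamma n)$, so $p'(I)\le(p(I)+2/n)/\gamma$. Finally, $p(v)\ge\alpha(1-\phi)p(I)/\Delta$. ∎

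Proposition 1 concerns single scores. Ranks depend on the whole score distribution, so we now fix a network model.

## IV. Problem Formulation

### A. Network Model

Fix an integer $m\ge1$ and parameters $\delta>0$, $\phi\in(0,1/2]$ and $\eta\in(0,1]$. Start with a Red node $1$, a Blue node $2$ and no links. Let $d_t(v)$ be the in-degree of $v$ when $t$ nodes are present.

Node $t+1$ takes color $a$ with probability $r_a$ and then chooses $m$ targets independently. An existing node $v$ is chosen with probability proportional to $d_t(v)+\delta$ if $g(v)=a$, and to $\eta(d_t(v)+\delta)$ otherwise. Repeated links count with multiplicity. We write $\mathcal F_t$ for the history up to time $t$.

For $\delta=m$ this is the attachment rule of [5], with links directed from new nodes to old ones. Smaller $\eta$ means stronger homophily. At $\eta=1$ the network is formed without regard to color.

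### B. Local Rules

A *local rule* is specified by weights $w(a,b,J)>0$. A link from color $a$ to color $b$ has weight $w(a,b,J)$ when $J$ of the sender's other $m-1$ links go to Red nodes. The weights of a node's links must sum to at most one.

The rest of each row is divided between the groups. Within a group it is spread uniformly, in proportion to in-degree, or by a mixture of the two. Teleportation is uniform or fair. The scores therefore satisfy
$$X_n(v)=c_{g(v)}+c'_{g(v)}d_n(v)+\alpha\sum_{u\to v}w_{u\to v}X_n(u),\tag{1}$$
where $c_a\ge\gamma\phi$ and $c_a'\ge0$ may depend on the entire network.

Ordinary PageRank, LFPR$_N$ and LFPR$_U$ are local rules. Our goal is the fraction of Red nodes among the $k$ highest scores, with ties broken arbitrarily.

### C. Group-Level Quantities

Let $S_b(t)$ be the sum of $d_t(v)+\delta$ over group $b$. Put $S(t)=S_R(t)+S_B(t)=(m+\delta)t-2m$ and $x_t=S_R(t)/S(t)$. A link from a new node of color $a$ goes to group $b$ with probability $Q_{x_t}(a,b)$, where
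$$Q_x(R,R)=\frac{x}{x+\eta(1-x)},\qquad Q_x(B,R)=\frac{\eta x}{\eta x+1-x},$$
and $Q_x(a,B)=1-Q_x(a,R)$. Define
$$\psi(x)=\delta(\phi-x)+m\sum_a r_a\big(Q_x(a,R)-x\big).$$

**Lemma 1.** *The function $\psi$ has a unique zero $x^*$ in $[0,1]$, and $0<x^*\le\phi$. For some $\beta\in(0,1)$, almost surely $|x_t-x^*|\le t^{-\beta}$ for all large $t$.*

*Proof.* We have $\psi(0)>0>\psi(1)$. On $(0,1)$, $\psi(x)=x(1-x)\Psi'(x)$, where
$$\begin{aligned}\Psi(x)={}&\delta\phi\log x+\delta(1-\phi)\log(1-x)\\&+m\phi\log(x+\eta(1-x))+m(1-\phi)\log(\eta x+1-x).\end{aligned}$$
Since $\Psi''<0$, the zero is unique and $\psi'(x^*)<0$. Moreover,
$$\psi(\phi)=m\phi(1-\phi)(1-\eta)\Big[\frac{\phi}{\phi+\eta(1-\phi)}-\frac{1-\phi}{1-\phi+\eta\phi}\Big]\le0,$$
so $x^*\le\phi$.

The increment $x_{t+1}-x_t$ is $O(1/t)$ and has conditional mean $\psi(x_t)/S(t+1)$. By compactness, $\psi(x)/(x^*-x)$ is bounded below by a positive constant. Thus $V_t=(x_t-x^*)^2$ satisfies
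$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-c/t)V_t+K/t^2$$
for some $c\in(0,1)$. For $3\beta<c$ and large $K'$, the process $t^{3\beta}V_t+K'\sum_{s\ge t}s^{3\beta-2}$ is a nonnegative supermartingale. It is almost surely bounded, which proves the rate. ∎

Put $Q=Q_{x^*}$, $s_R=(m+\delta)x^*$ and $s_B=(m+\delta)(1-x^*)$. Define
$$\chi_b=\frac m{s_b}\sum_a r_aQ(a,b)=1-\frac{\delta r_b}{s_b},$$
where the second equality is $\psi(x^*)=0$. Then
$$0<\chi_R\le\frac m{m+\delta}\le\chi_B<1,\qquad Q(B,R)\le x^*\le Q(R,R).\tag{2}$$

In the limit, the mean weight that a node of color $a$ sends along links to group $b$ is
$$T(a,b)=mQ(a,b)\,\mathbb E\,w(a,b,J),\qquad J\sim\mathrm{Bin}(m-1,Q(a,R)).$$
Define the positive $2\times2$ matrices
$$N(a,b)=\frac{\alpha r_aT(a,b)}{s_b},\qquad M=\mathrm{diag}(\chi)+\delta N.$$
Let $\lambda$ be the Perron root of $M$, put $q=1/\lambda$, and let $\ell$ be the left Perron vector with $\max_b\ell_b=1$.

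Conjugating $M$ by $\mathrm{diag}(s)$ gives
$$A=\mathrm{diag}(\chi)+\alpha\,\mathrm{diag}(1-\chi)\,T,$$
whose row sums are below one. Hence $\chi_B<\lambda<1$ and $1<q<(m+\delta)/m$.

## V. Limit Law for the Top Ranks

### A. The Limiting Tree

Consider a continuous-time branching process started from a root of color $b$. A node of color $c$ with $d$ children produces another child at rate $\chi_c(d+\delta)$. Independently of everything else, the child has color $a$ with probability $mr_aQ(a,c)/(\chi_cs_c)$. Its link has weight $w(a,c,J)$, where $J\sim\mathrm{Bin}(m-1,Q(a,R))$.

Write $(a^c,w^c)$ for this random color and weight. Then
$$\alpha\chi_c\,\mathbb E[w^c\mathbf 1\{a^c=a\}]=N(a,c).\tag{3}$$
The population is dominated by a Yule process, so it has all moments at finite times.

Set $h(\text{root})=1$ and $h(\text{child})=\alpha w\,h(\text{parent})$. With $d_s(u)$ the number of children of $u$ at time $s$, put
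$$\mathsf Y(s)=\sum_u\ell_{g(u)}(d_s(u)+\delta)h(u).$$
The root's offspring form a linear birth process, so $e^{-\chi_bs}(d_s(\text{root})+\delta)$ converges almost surely to a $\mathrm{Gamma}(\delta,1)$ variable $\xi$.

**Lemma 2.** *The process $e^{-\lambda s}\mathsf Y(s)$ converges almost surely and in every $L^p$ to a positive, nonconstant variable $W_b$. For real $p\ge1$,*
$$(\delta\ell_b)^p\le\mathbb EW_b^p\le K(\lceil p\rceil,\delta)\,\ell_b,\tag{4}$$
*and $\mathbb EW_b=\delta\ell_b$. If the root's children have birth times $\tau_j$, link weights $w_j$ and limits $W^{(j)}$, then*
$$W_b=\alpha\sum_{j\ge1}e^{-\lambda\tau_j}w_jW^{(j)}\quad\text{almost surely}.\tag{5}$$

*Proof.* When a node $u$ of color $c$ has a child of color $a$, the process $\mathsf Y$ increases by $h(u)(\ell_c+\alpha\delta w\ell_a)\le1+\delta$. By (3) and $\ell M=\lambda\ell$, its drift is $\lambda\mathsf Y$. Thus $e^{-\lambda s}\mathsf Y(s)$ is a martingale starting at $\delta\ell_b$.

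For an integer $p$, put $u_p(s)=e^{-p\lambda s}\mathbb E\mathsf Y(s)^p$. The bound on the jumps gives
$$u_p'(s)\le\lambda\sum_{j=2}^p\binom pj(1+\delta)^{j-1}e^{-(j-1)\lambda s}u_{p-j+1}(s).$$
By induction, $\sup_su_p(s)\le K(p,\delta)\ell_b$. This gives convergence. It also gives (4), by Jensen's inequality and $x^p\le x+x^{\lceil p\rceil}$. The limit is nonconstant because the martingale has positive variance at positive times.

Decomposing $\mathsf Y$ over the root's subtrees and applying Fatou's lemma gives "$\ge$" in (5). The root has mean birth rate $\delta\chi_be^{\chi_bs}$. By (3), the right side of (5) therefore has mean
$$\frac{\delta}{\lambda-\chi_b}\sum_a\delta\ell_aN(a,b)=\delta\ell_b.$$
The two sides have equal means, so they are equal. Finally, the $w_jW^{(j)}$ are independent and identically distributed with positive mean, so $W_b>0$ almost surely. ∎

### B. Growth of Individual Scores

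Fix a node $v\ge3$ of the network. Set $h_v(v)=1$ and $h_v(u)=0$ for $u<v$. For $u>v$, set
$$h_v(u)=\alpha\sum_{u\to z}w_{u\to z}h_v(z).$$
Then $0\le h_v\le1$, and $h_v(u)$ is determined when $u$ arrives. Summing over nodes $u\le t$ of color $a$, define
$$Z_a(t)=\sum h_v(u),\qquad Z_a'(t)=\sum d_t(u)h_v(u),\qquad H_a=Z_a'+\delta Z_a,$$
and put $Y_v=\ell\cdot H$. Iterating (1) gives
$$X_n(v)=\sum_a\big(c_aZ_a(n)+c_a'Z_a'(n)\big).\tag{6}$$

Let $\sigma$ be the first $t\ge v$ with $|x_t-x^*|>t^{-\beta}$, and let $\mathcal E_v=\{\sigma=\infty\}$. These events increase with $v$, and $\mathbb P(\mathcal E_v)\to1$ by Lemma 1. Below, $K$ denotes constants that do not depend on $v$, $t$ or $n$.

**Lemma 3.** *There are $\varepsilon>0$ and random normalizers $C_n$, bounded below by a positive constant, with the following property. Put*
$$U_n(v)=\Big(\frac vn\Big)^{\lambda}\frac{X_n(v)}{C_n},\qquad D_n(v)=\Big(\frac vn\Big)^{\chi_{g(v)}}(d_n(v)+\delta).$$
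*For $3\le v\le t\le n$ and every integer $p\ge1$,*
$$\mathbb E[U_n(v)^p+D_n(v)^p;\mathcal E_v]\le K_p,\tag{7}$$
$$\mathbb E\big[|U_n(v)-(v/t)^\lambda Y_v(t)|+|D_n(v)-D_t(v)|;\mathcal E_v\big]\le K(v/t)^\varepsilon.\tag{8}$$

*Proof.* **Drift.** Given the colors of the new node's targets, a target of color $b$ has mean $h_v$-value $H_b(t)/S_b(t)$. The resulting coefficients are Lipschitz in $x_t$, because $\eta>0$. Hence, for $t<\sigma$,
$$\mathbb E[\Delta Z\mid\mathcal F_t]=\frac{(N+O(t^{-\beta}))H}{t},\qquad\mathbb E[\Delta H\mid\mathcal F_t]=\frac{(M+O(t^{-\beta}))H}{t}.\tag{9}$$
All increments are nonnegative and bounded.

Let $(y,\nu)$ be either $(Y_v,\lambda)$ or, conditionally on $g(v)$, the pair $(d_t(v)+\delta,\chi_{g(v)})$. Then $y(v)$ is bounded above and away from zero. For $t<\sigma$ and $j\ge2$,
$$\mathbb E[\Delta y\mid\mathcal F_t]=(\nu+O(t^{-\beta}))\,y/t,\qquad\mathbb E[(\Delta y)^j\mid\mathcal F_t]\le K_j\,y/t.$$

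**Moments.** For $t<\sigma$, the binomial expansion gives
$$\mathbb E[y(t+1)^p\mid\mathcal F_t]\le\Big(1+\frac{p\nu}t+\frac K{t^{1+\beta}}\Big)y(t)^p+\frac Kt\,y(t)^{p-1},$$
with the last term absent for $p=1$. Since $\sum_{t\ge v}t^{-1}(v/t)^\nu\le K$, induction on $p$ yields
$$\mathbb E[y(t)^p;\sigma\ge t]\le K_p(t/v)^{p\nu}.\tag{10}$$

**Stabilization.** For $s<\sigma$, the increment of $(v/s)^\nu y(s)$ has conditional mean $O(s^{-1-\beta}(v/s)^\nu y)$ and conditional variance $O(s^{-1}(v/s)^{2\nu}y)$. Sum the predictable parts in $L^1$ and the stopped martingale parts in $L^2$. By (10),
$$\mathbb E\big[|(v/n)^\nu y(n)-(v/t)^\nu y(t)|;\mathcal E_v\big]\le K\big(t^{-\beta}+(v/t)^{\nu/2}\big).\tag{11}$$

**Alignment with the Perron direction.** The second eigenvalue $\lambda'$ of $M$ is real, and $|\lambda'|<\lambda$. Let $\ell'$ be its left eigenvector and put $Y'=\ell'\cdot H$. Then $H=eY_v+e'Y'$, where $e>0$ and $e'$ are the dual right eigenvectors. For $t<\sigma$, (9) gives
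$$\mathbb E[Y'(t+1)^2\mid\mathcal F_t]\le(1+2|\lambda'|/t)Y'(t)^2+Kt^{-1-\beta}Y_v(t)^2+KY_v(t)/t.$$
Choose $0<\varepsilon<\min\{\beta/2,\chi_R/2,\lambda-|\lambda'|\}$. Using (10) and solving this recursion,
$$\mathbb E[Y'(t)^2;\sigma\ge t]\le K(t/v)^{2\lambda-2\varepsilon}.$$

Put $\zeta_a=(Ne)_a/\lambda>0$. Before $\sigma$, the increments of $Z_a-\zeta_aY_v$ have conditional mean $O(|Y'|+t^{-\beta}Y_v)/t$ and conditional variance $O(Y_v/t)$. Summing as before,
$$\mathbb E\big[|Z_a(n)-\zeta_aY_v(n)|;\mathcal E_v\big]\le K(n/v)^{\lambda-\varepsilon}.\tag{12}$$
Since $Z_a'=H_a-\delta Z_a$, the same bound holds for $Z'_a$ with the constant $\zeta_a'=e_a-\delta\zeta_a=\chi_ae_a/\lambda>0$.

Set $C_n=\sum_a(c_a\zeta_a+c_a'\zeta_a')$. By (6), $X_n(v)/C_n$ is a convex combination of the four numbers $Z_a(n)/\zeta_a$ and $Z_a'(n)/\zeta_a'$. Each is at most $KY_v(n)$. Now (10) gives (7), and (11) and (12) give (8). ∎

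**Lemma 4.** *Let $v<v'$ depend on $n$, with $v\to\infty$, $v'/v$ bounded and $v'/n\to0$. Put $\Theta_n(v)=(g(v),D_n(v),U_n(v))$. Then $\Theta_n(v)$ and $\Theta_n(v')$ converge jointly in law to two independent copies of $\Theta=(g,\xi,W_g)$, where the root color $g$ has law $r$.*

*Proof.* Fix integers $\Lambda$ and $n_0$. Let $\mathcal D(t)$ be the subgraph on the nodes present at time $t$ that have a directed path to $v$ or $v'$, including these two nodes, with its colors and weights.

For $v\le t\le\Lambda v'$, we couple $\mathcal D(t)$ with two independent limiting trees observed at times $\log(t/v)$ and $\log(t/v')$. The second tree is empty while $t<v'$. We stop at time $\sigma$, or when there are more than $n_0$ nodes.

Suppose the structures agree at time $t$. Every link into $\mathcal D(t)$ starts in $\mathcal D(t)$, so in-degrees equal numbers of children. Given $\mathcal F_t$, the next node sends two or more links into $\mathcal D(t)$ with probability $O(t^{-2})$.

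Now consider the event that it has color $a$, sends exactly one link into $\mathcal D(t)$, to a given node $u$ of color $b$, and has $J$ other Red targets. This event has probability
$$mr_aQ(a,b)\,\frac{d_t(u)+\delta}{s_bt}\;\mathbb P\big(\mathrm{Bin}(m-1,Q(a,R))=J\big)+O(t^{-1-\beta}).$$
Up to $O(t^{-1-\beta})$, this equals the probability of the corresponding birth in the trees during a time interval of length $\log(1+1/t)$. At the step that creates $v'$, its color has law $r$, and any other change has probability $O(1/v)$.

A step-by-step maximal coupling therefore fails before the stopping time with probability $O(v^{-\beta})$. We have $\mathbb P(\mathcal E_v)\to1$, and the trees do not explode. Letting $n_0\to\infty$ shows that the coupling can be made to succeed with probability tending to one.

On success, $Y_v(\Lambda v)=\mathsf Y(\log\Lambda)$, and $d_{\Lambda v}(v)$ is the root's number of children. The same holds for $v'$. Apply (8) at times $\Lambda v$ and $\Lambda v'$, and let $\Lambda\to\infty$ using Lemma 2. ∎

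### C. Composition of the Top Ranks

**Theorem 1 (Top-Rank Limit Law).** *Fix the model parameters and a local rule. Let $k\to\infty$ and $k/n\to0$. For each color $b$ and each $y>0$,*
$$\frac1k\,\#\{v\in b:X_n(v)>yC_n(n/k)^\lambda\}\longrightarrow r_b\,\mathbb E[W_b^q]\,y^{-q}\tag{13}$$
*in probability. Consequently, the fraction of Red nodes among the top $k$ converges in probability to*
$$\rho=\frac{\phi\,\mathbb EW_R^q}{\phi\,\mathbb EW_R^q+(1-\phi)\,\mathbb EW_B^q}.$$

*Proof.* Fix $L>1$. Let $F$ be a bounded function that, for almost every $s$, is almost surely continuous at $(s,\Theta)$. Then
$$\frac1k\sum_{k/L\le v\le Lk}F(v/k,\Theta_n(v))\longrightarrow\int_{1/L}^L\mathbb EF(s,\Theta)\,ds\quad\text{in }L^2.\tag{14}$$
Indeed, the first two moments converge by dominated convergence and Lemma 4, applied to the nodes $\lceil sk\rceil$ and $\lceil s'k\rceil$.

The inequality in (13) is equivalent to $U_n(v)>y(v/k)^\lambda$. At most $k/L$ nodes precede the window in (14). Choose an integer $p$ with $p\lambda>1$. On $\mathcal E_{\lceil Lk\rceil}$, (7) bounds the expected number of qualifying nodes after the window by
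$$K\sum_{v>Lk}(k/v)^{p\lambda}\le KkL^{1-p\lambda}.\tag{15}$$
Apply (14) and let $L\to\infty$. The limit is
$$r_b\int_0^\infty\mathbb P(W_b>ys^\lambda)\,ds=r_b\,\mathbb E[W_b^q]\,y^{-q}.$$

Finally, choose $y_*$ so that the two limits in (13) sum to one. Let $y_-<y_*<y_+$. With probability tending to one, the top $k$ contain all nodes above the threshold for $y_+$, and only nodes above the threshold for $y_-$. Let $y_\pm\to y_*$. ∎

The limit $\rho$ depends on the rule only through its link weights. In particular, spreading the residual by in-degree rather than uniformly leaves $\rho$ unchanged.

## VI. Representation Analysis

We measure representation by the odds ratio
$$\Omega=\frac{\rho/(1-\rho)}{\phi/(1-\phi)}=\frac{\mathbb EW_R^q}{\mathbb EW_B^q}.$$
Parity means $\Omega=1$, and always $\phi\min\{\Omega,1\}\le\rho\le2\phi\Omega$.

### A. A Comparison Principle

For nonnegative integrable variables, write $U\preceq V$ if $\mathbb E(U-t)_+\le\mathbb E(V-t)_+$ for all $t\ge0$. This is the increasing convex order [15]. It is preserved by nonnegative scaling, mixtures, sums of independent terms and $L^1$ limits. It implies $\mathbb EU^p\le\mathbb EV^p$ for $p\ge1$.

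**Lemma 5.** *Let $\theta\le1$. Suppose that, whenever $U_R\preceq U_B$ are independent of the colors and weights $(a^b,w^b)$,*
$$w^RU_{a^R}\preceq\theta\,w^BU_{a^B}.\tag{16}$$
*Then $W_R\preceq\theta W_B$, and hence $\Omega\le\theta^q$.*

*Proof.* Let $E_j$ be the jump times of a birth process with rates $\delta,\delta+1,\dots$. A root of color $b$ has birth times $E_j/\chi_b$. Define a map on pairs of laws by
$$(\mathcal SU)_b=\alpha\sum_je^{-\lambda E_j/\chi_b}\,V_j^b,$$
where the $V^b_j$ are independent copies of $w^bU_{a^b}$, independent of $(E_j)$.

Condition on $(E_j)$, and use (16) together with $\chi_R\le\chi_B$. This shows that
$$U_R\preceq U_B\quad\Longrightarrow\quad(\mathcal SU)_R\preceq\theta(\mathcal SU)_B\preceq(\mathcal SU)_B.\tag{17}$$

On means, $\mathcal S$ acts as a positive matrix, and by (5) this matrix fixes $\ell$. Its iterates applied to $(1,1)$ therefore converge to a positive multiple of $\ell$. By (17), the Red coordinate never exceeds the Blue one. Hence $\ell_R\le\ell_B$.

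Now iterate $\mathcal S$ from the ordered constants $(\delta\ell_R,\delta\ell_B)$. By (5), the $i$th iterate has the law of $\mathbb E[W_b\mid\mathcal G_i]$, where $\mathcal G_i$ records the birth times, colors and weights of the first $i$ generations. These conditional expectations converge to $W_b$ in $L^1$. Passing to the limit in (17) proves the claim. ∎

### B. Small Minorities

Let $f=T(B,B)$ be the mean fraction of its mass that a majority node passes along links to majority nodes.

**Theorem 2 (Underrepresentation and Impossibility).** *The following statements hold for all $m$, $\delta$ and $\gamma$.*

*(a) For every $\eta\in(0,1]$ and every locally fair local rule with $f\ge m\phi/(1-\phi)$,*
$$\Omega\le\Big(\frac{m\phi}{(1-\phi)f}\Big)^q.$$
*In particular, $\rho\ge\phi$ is possible only if $f\le m\phi/(1-\phi)$.*

*(b) If $\phi<1/(m+1)$, then for every $\eta\in(0,1]$,*
$$\Omega\le\Big(\frac{m\phi}{1-\phi}\Big)^q\ \text{ for LFPR}_N,\qquad\Omega\le\max\Big\{\frac{m\phi}{1-\phi},\frac{m-1}m\Big\}^q\ \text{ for LFPR}_U.$$
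*Both rules therefore have $\rho<\phi$. For fixed $m$, both have $\rho=O(\phi^2)$ as $\phi\to0$.*

*(c) If $\eta=1$ and $\phi\le1/(m+1)$, the weights $w(a,b,J)=\phi/(1+J)$ define a locally fair local rule with*
$$\rho=\phi,\qquad f=(1-\phi)\big(1-(1-\phi)^m\big).$$
*Thus, at $\eta=1$, the threshold in (a) is sharp up to a factor $1+O(m\phi)$.*

*Proof.* (a) Let $U_R\preceq U_B$. Local fairness gives $w^R\le\phi$, so $w^RU_{a^R}\preceq\phi U_B$. By (3) and $\chi_Bs_B\le m$,
$$\omega:=\mathbb E[w^B\mathbf 1\{a^B=B\}]=\frac{(1-\phi)f}{\chi_Bs_B}\ge\frac{(1-\phi)f}m.$$
Jensen's inequality, applied conditionally on $U_B$, gives
$$\omega U_B\preceq w^B\mathbf 1\{a^B=B\}U_B\le w^BU_{a^B}.$$
Thus (16) holds with $\theta=m\phi/((1-\phi)f)$.

(b) By (2), $Q(R,R)/Q(B,R)\ge1\ge Q(R,B)/Q(B,B)$. Hence $\mathbb P(a^R=R)\ge\mathbb P(a^B=R)$. Couple the two links so that $a^R$ is Red whenever $a^B$ is. Since $Q(R,R)\ge Q(B,R)$, we may also require that their numbers of other Red targets satisfy $J^R\ge J^B$. It then suffices to show that $w^R\le\theta w^B$ under this coupling.

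For LFPR$_N$, we have $w^R\le\phi$ and $w^B\ge(1-\phi)/m$.

For LFPR$_U$ with $\phi<1/(m+1)$, a node with $j$ Red targets has link weight $\varrho(j)$, where $\varrho(0)=(1-\phi)/m$ and $\varrho(j)=\phi/j$ for $j\ge1$. Let $\theta<1$ be the stated maximum. Then $\varrho(j+1)\le\theta\varrho(j)$ for $j<m$, so
$$w^R=\varrho(J^R+1)\le\theta\varrho(J^B)=\theta w^B.$$

Since $q>1$, the first bound gives $\Omega=O(\phi)$ for LFPR$_N$. For LFPR$_U$, nodes with only Blue targets give $f\ge(1-\phi)Q(B,B)^m\ge(1-\phi)^{m+1}$. Part (a) then gives $\Omega=O(\phi)$ as well.

(c) A node's Red links have total weight at most $\phi$. Its Blue links have total weight at most $m\phi\le1-\phi$. Uniform residuals therefore complete each row to a fair one.

At $\eta=1$ we have $x^*=\phi$ and $\chi_R=\chi_B$, and the law of $(a^b,w^b)$ does not depend on $b$. By (5), $W_R$ and $W_B$ have the same law. The value of $f$ follows from $\mathbb E[1/(1+J)]=(1-(1-\phi)^m)/(m\phi)$ for $J\sim\mathrm{Bin}(m-1,\phi)$. ∎

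The rule in (c) works because the weight of a link depends on the colors of the sender's other targets, and not on the color of its own target.

### C. Strong Homophily and Comparison with PageRank

**Theorem 3.** *Fix $m$, $\delta$ and $\gamma$.*

*(a) Ordinary PageRank has $\rho=\phi$ at $\eta=1$. It satisfies $\inf_\phi\Omega>0$ for each fixed $\eta$, and $\inf_\eta\Omega>0$ for each fixed $\phi$.*

*(b) Fix $\phi<1/2$ and a locally fair local rule. Let $f_0=m\,w(B,B,0)$ be the total link weight of a Blue node with only Blue targets. If $f_0>\phi$, then $\rho=O(\eta)$ as $\eta\to0$. This applies to LFPR$_N$ and LFPR$_U$, for which $f_0=1-\phi$.*

*(c) The threshold in (b) is sharp. The locally fair rule with $w\equiv\phi/m$ has $f_0=\phi$ and $\inf_\eta\Omega>0$.*

*Proof.* The eigenvector equation gives
$$z:=\frac{\ell_R}{\ell_B}=\frac{M(B,R)}{\lambda-M(R,R)}.$$
By (4) and $1<q<(m+\delta)/m$, there are $c,K>0$ depending only on $m$ and $\delta$ such that
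$$\Omega\ge c\min\{z,1\}^{(m+\delta)/m},\qquad\text{and}\qquad\Omega\le Kz\ \text{ if }z\le1.\tag{18}$$

Fix $\phi$. Since $\delta\phi/(m+\delta)\le x^*\le1/2$, both $Q(R,B)$ and $Q(B,R)$ are $O(\eta)$. The equation $\psi(x^*)=0$ then gives
$$x^*=\phi+O(\eta),\qquad\chi_b=\chi_0+O(\eta),\qquad\text{where }\chi_0=\frac m{m+\delta}.\tag{19}$$

For (a) and (c), take constant weights $w\equiv\kappa/m$, with $\kappa=1$ or $\kappa=\phi$. Then $T=\kappa Q$, and
$$M(B,R)=\frac{\alpha\delta(1-\phi)\kappa\eta}{\eta s_R+s_B}\ge\frac{\alpha\delta\kappa\eta}{2(m+\delta)}.$$
Since $\lambda-M(R,R)<1$, the case $\kappa=1$ and (18) give the claim for fixed $\eta$.

For fixed $\phi$, (19) shows that $A$ is a scalar matrix plus $O(\eta)$. Hence $\lambda-M(R,R)=O(\eta)$, and $z$ is bounded away from zero. Parity at $\eta=1$ follows from (5), as in Theorem 2(c).

For (b), local fairness gives $T(R,R)\le\phi$, while $T(B,B)=f_0+O(\eta)$. Therefore
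$$\lambda-M(R,R)\ge M(B,B)-M(R,R)\ge\alpha(1-\chi_0)(f_0-\phi)-O(\eta).$$
Since $M(B,R)=O(\eta)$, we obtain $z=O(\eta)$. Now apply (18). ∎

## VII. Fluctuation Analysis

For uncorrelated networks, [1] predicts that high-degree scores concentrate around a linear function of the in-degree. This does not extend to the present model.

**Theorem 4.** *Fix a local rule, a color $b$ and $\Lambda>1$. Let $d\to\infty$ with $d=o(n^{\chi_b})$. Among the nodes of color $b$ with $d\le d_n(v)\le\Lambda d$, the empirical distribution of*
$$\frac{X_n(v)}{C_n\,d_n(v)^{\lambda/\chi_b}}$$
*converges weakly in probability to a nondegenerate law on $(0,\infty)$. This law depends on neither $d$ nor $\Lambda$, and $\lambda/\chi_b>1$.*

*Proof.* Put $k=nd^{-1/\chi_b}$, so that $k\to\infty$ and $k/n\to0$. Let $\tilde D=(v/n)^{\chi_b}d_n(v)$. For $v\le Lk$ we have $\tilde D=D_n(v)-o(1)$.

The degree condition reads $1\le\tilde D\,(v/k)^{-\chi_b}\le\Lambda$, and the displayed ratio equals $U_n(v)/\tilde D^{\lambda/\chi_b}$. Nodes outside $[k/L,Lk]$ are negligible as $L\to\infty$, by the argument for (15) with $D_n$ in place of $U_n$.

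Let $G$ be bounded and continuous. By (14), the sum of $G$ over these ratios, divided by $k$, converges in probability to
$$r_b\,(1-\Lambda^{-1/\chi_b})\;\mathbb E\big[\xi^{1/\chi_b}\,G(W_b/\xi^{\lambda/\chi_b})\big].$$
Dividing by the case $G=1$ identifies the limit law.

Given the root's birth times, $\xi$ is fixed, while (5) expresses $W_b$ as a sum of independent nonconstant terms. The limit law is therefore nondegenerate. ∎

## VIII. One-Step Local Refinement

A refinement step maps $\hat p^T$ to $\gamma\mu^T+\alpha\hat p^TP$. ORF applies one such step to a mean-field vector. With probability tending to one, both groups have size and total in-degree of order $n$. The mean-field vectors of [1] then satisfy
$$n\hat p(u)\le K_0(1+d_n(u))\quad\text{for all }u,\tag{20}$$
for some constant $K_0$.

**Theorem 5.** *Consider LFPR$_N$ or LFPR$_U$. Let $\hat X/n$ result from a fixed number $j\ge0$ of refinement steps, applied to a probability vector satisfying (20). There is $c>0$ such that, if $k\to\infty$ and $k/n\to0$, the fraction of the top $k$ nodes with*
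$$\hat X(v)\le(k/n)^c\,X_n(v)$$
*tends to one in probability.*

*Proof.* With probability tending to one, teleportation and residuals add at most a constant to each scaled score in each step. Hence $\hat X(v)$ is at most a constant times the number of directed paths of length at most $j+1$ that end at $v$.

Consider the auxiliary rule with weights $1/m$ and with $\alpha$ replaced by some $\tilde\alpha\in(0,\lambda-\chi_B)$. Its exponent satisfies $\tilde\lambda\le\chi_B+\tilde\alpha<\lambda$. The number of paths above is at most $(m/\tilde\alpha)^{j+1}\sum_u\tilde h_v(u)$. By (10) for the auxiliary rule, its expectation on $\mathcal E_v$ is at most $K(n/v)^{\tilde\lambda}$.

By Theorem 1, with probability tending to one, all top $k$ scores exceed a positive constant times $(n/k)^\lambda$. Take $0<c<\lambda-\tilde\lambda$. Markov's inequality shows that the number of exceptions in $[k/L,Lk]$ is $o(k)$ in probability. By (15), top nodes outside this window form a negligible fraction as $L\to\infty$. ∎

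## IX. Numerical Illustration

The case $m=1$, $\eta=1$ has a closed form. The two LFPR variants coincide, and a link to group $b$ has weight $r_b$. By (5), $W_R/\phi$ and $W_B/(1-\phi)$ have the same law. Hence
$$\rho=\frac{\phi^{1+q}}{\phi^{1+q}+(1-\phi)^{1+q}},\qquad\lambda=\frac{1+\alpha\delta\big(\phi^2+(1-\phi)^2\big)}{1+\delta},$$
and Theorem 2(b) holds with equality. Table II evaluates this formula. The network is formed without regard to color, so the whole deficit comes from the fairness rule.

**Table II. Limiting minority share of the top ranks** ($m=\delta=\eta=1$, $\gamma=0.15$).

| Population share | Ordinary PageRank | LFPR$_N$, LFPR$_U$ |
|---|---|---|
| 40% | 40% | 27.5% |
| 30% | 30% | 12.1% |
| 20% | 20% | 4.1% |
| 10% | 10% | 0.8% |

## X. Conclusion

We determined the composition of the top ranks for every local rule in directed preferential attachment networks with two groups and fixed out-degree. LFPR$_N$ and LFPR$_U$ give a minority its exact share of the total score, yet they underrepresent it at the top whenever $\phi<1/(m+1)$. When the minority is small enough, or homophily strong enough, they do worse than ordinary PageRank by an arbitrarily large factor. For small minorities, a locally fair local rule reaches parity only by discarding most of the link weight.

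Three cases remain open. We have not determined the sign of $\rho-\phi$ for larger minorities under moderate homophily. The limit law does not cover undirected networks. It also does not cover residual policies that use a global ranking, such as the PageRank-proportional policy of [3], which is a natural candidate for avoiding the loss.
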